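# MUTUAL ϕ-INFORMATIONS, APPROXIMATE SUFFICIENCY, AND DEFICIENCY FOR FINITE PARAMETER SETS

Claude

*Autonomous unpublished manuscript*

A model and a prior define a binary model formed by the joint distribution of observation and parameter and the product of its marginals. Suppose that two models with $k$ parameter values and standard Borel sample spaces lead, for every prior, to binary models within LeCam distance $\varepsilon$. Equivalently, all their normalized mutual ϕ-informations differ by at most $\varepsilon$. We determine how far apart the original models can be. For fixed $k$ and $\varepsilon\to0$ the exact order is $\varepsilon\ln(1/\varepsilon)$ if $k=2$, $\varepsilon^{2/3}$ if $k=3$, and $1/\ln(1/\varepsilon)$ if $k\ge4$. If one model is induced from the other by a statistic, the orders are $\varepsilon$, $\varepsilon^{2/3}$, and $\min(1,\sqrt{k\varepsilon})$, the last one uniformly in $k\ge4$.

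*Keywords:* mutual ϕ-information, sufficiency, Bayes sufficiency, deficiency, standard measure

*Classification:* 62B05, 62B10, 62B15

## 1. INTRODUCTION

Csiszár [7] characterized sufficiency by the preservation of ϕ-divergences, and LeCam [10] introduced the distance $\Delta$ to express that two models are approximately equivalent. Liese [12] proved two results that connect these concepts.

The first concerns a Bayes model $(X,\Theta)$, built from a dominated model $\mathcal M$ and a prior $\Pi$, and the binary model
$$\mathcal M_\Pi=\{\mathcal L(X,\Theta),\ \mathcal L(X)\otimes\mathcal L(\Theta)\}.$$
The ϕ-divergences of $\mathcal M_\Pi$ are the mutual ϕ-informations $I_\phi(X,\Theta)$. A statistic $T$ is sufficient, or equivalently Bayes sufficient, if and only if $(T,\Theta)$ is sufficient for every $\mathcal M_\Pi$, see [12, Theorem 3.7]. The second result identifies the LeCam distance of two binary models with the largest difference of their normalized ϕ-divergences, see [12, Theorem 4.2].

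Thus sufficiency can be reduced to the binary models $\mathcal M_\Pi$, for which deficiency is well understood. Does the reduction extend from sufficiency to deficiency? To make this precise, put
$$d(\mathcal M,\mathcal N)=\sup_\Pi\Delta(\mathcal M_\Pi,\mathcal N_\Pi)$$
and ask how large $\Delta(\mathcal M,\mathcal N)$ can be if $d(\mathcal M,\mathcal N)\le\varepsilon$. This question seems not to have been considered. For models with $k$ parameter values and $0<\varepsilon\le1/2$ we obtain the following exact orders.

| | $\mathcal N$ induced by a statistic | $\mathcal N$ arbitrary |
|---|---|---|
| $k=2$ | $\varepsilon$ | $\varepsilon\ln(1/\varepsilon)$ |
| $k=3$ | $\varepsilon^{2/3}$ | $\varepsilon^{2/3}$ |
| $k\ge4$ | $\min(1,\sqrt{k\varepsilon})$ | $1/\ln(1/\varepsilon)$ |

All constants are absolute, except that in the upper bound for the last entry, whose dependence on $k$ is not determined here.

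The change at $k=4$ has a geometric reason. The mutual ϕ-informations examine the simplex of posterior distributions only through hyperplanes that cut off a single vertex. Every generic cut of a segment or a triangle is of this kind, whereas a tetrahedron can also be cut between two opposite edges. Even the available hyperplanes enter only through weighted sums of $k$ terms, which may cancel. For $k=2$ the cancellation costs exactly one logarithm. The most delicate part of the paper shows that for $k=3$ it costs nothing.

The closest earlier work is of two kinds. Oko et al. [15] and Lin and Mei [13] measure approximate sufficiency by the loss of mutual information or ϕ-information, for a fixed joint distribution, and bound prediction risks in terms of this loss. Quantitative Cramér–Wold theorems bound the Wasserstein distance of two distributions by the distances of their projections. In the plane the exponent is $1/2$, see Bobkov and Götze [2] and, for its optimality, Niles-Weed and Shkrob [14]. Cholaquidis [6] obtained the order $1/\ln(1/\varepsilon)$ when an open set of directions is missing and the remaining directions satisfy a Remez inequality. These theorems do not give the table. The distance $d$ does not directly control individual projections, and $\Delta$ involves only convex test functions, so that Wasserstein lower bounds do not carry over.

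Section 2 contains a formula for $d$ and the main theorem. Sections 3, 4, and 5 treat the three rows of the table.

## 2. REPRESENTATION OF THE INFORMATION DISTANCE

Let $\mathcal M=(\mathcal X,\mathfrak A,\{P_1,\dots,P_k\})$ and $\mathcal N=(\mathcal Y,\mathfrak B,\{Q_1,\dots,Q_k\})$, $k\ge2$, be models with standard Borel sample spaces and observations $X$ and $Y$. We write $e_i$ for the unit vectors, $\mathbf 1=\sum e_i$, and $|\cdot|_1$, $|\cdot|_2$ for the $\ell^1$ and Euclidean norms. The letters $C,c$ denote positive absolute constants that may change from line to line, while $C_k,c_k$ may depend on $k$.

With the variational distance $\|P-Q\|=\int|\mathrm dP-\mathrm dQ|$ put
$$\delta(\mathcal M,\mathcal N)=\inf_K\max_i\tfrac12\|Q_i-KP_i\|,\qquad \Delta(\mathcal M,\mathcal N)=\max(\delta(\mathcal M,\mathcal N),\delta(\mathcal N,\mathcal M)),$$
where $K$ runs through the stochastic kernels. By the randomization criterion, $\delta(\mathcal M,\mathcal N)$ is the supremum of the minimal Bayes risk in $\mathcal M$ minus that in $\mathcal N$, taken over all priors, finite decision spaces, and losses with values in $[0,1]$, see Torgersen [17].

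For $0<s<1$ let $B_s(P,Q)=s\wedge(1-s)-\int(s\,\mathrm dP)\wedge((1-s)\,\mathrm dQ)$. With the factor $\frac12$ in the definition of $\delta$, binary models satisfy
$$\Delta(\mathcal M,\mathcal N)=\sup_s|B_s(P_1,P_2)-B_s(Q_1,Q_2)|,\tag{2.1}$$
see [17]. For a convex $\phi$ the spectral representation [12, Theorem 2.3] states that
$$D_\phi(P,Q)-\phi(1)=\int B_s(P,Q)\,\gamma_\phi(\mathrm ds),\tag{2.2}$$
where $\gamma_\phi$ is a measure on $(0,1)$ of total mass $\int(1+t)\,\phi''(\mathrm dt)$. We call $\phi$ *normalized* if this mass is one.

**Definition 2.1.** The *information distance* of $\mathcal M$ and $\mathcal N$ is
$$d=d(\mathcal M,\mathcal N)=\sup_\Pi\Delta(\mathcal M_\Pi,\mathcal N_\Pi)=\sup_\Pi\ \sup_{\phi\text{ normalized}}|I_\phi(X,\Theta)-I_\phi(Y,\Theta)|.$$

The last equality is [12, Theorem 4.2].

Let $S=\{p\in[0,\infty)^k:\sum p_i=1\}$. The *standard measure* $m_{\mathcal M}$ is the image on $S$ of $\sum P_i$ under the vector of densities $\mathrm dP_i/\mathrm d\sum_jP_j$. The signed measure $\mu=m_{\mathcal M}-m_{\mathcal N}$ has total variation at most $2k$ and annihilates affine functions. For compact $A$ put $h_A(p)=\max_{y\in A}y\cdot p$. The randomization criterion gives
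$$\Delta\le\sup_{A\subseteq[0,1]^k}\Big|\int h_A\,\mathrm d\mu\Big|,\qquad\sup_{A\subseteq[-1,1]^k}\Big|\int h_A\,\mathrm d\mu\Big|\le2k\Delta.\tag{2.3}$$
For the second inequality use the uniform prior and the set $(A+\mathbf 1)/(2k)$. Set
$$H(v)=\int(v\cdot p)_+\,\mu(\mathrm dp),\qquad\tau=\sup_{|v|_1\le1}|H(v)|.$$
The function $H$ is even and positively homogeneous, and it vanishes if $v\ge0$ or $v\le0$. It is the difference of two functions whose difference quotients in each variable lie in $[0,1]$. Hence
$$|H(v)-H(v')|\le|v-v'|_1.\tag{2.4}$$

**Lemma 2.2.** The information distance $d$ is the smallest number such that
$$\Big|\sum_{i=1}^ky_iH(\lambda e_i-y)\Big|\le d\,|y|_1(\lambda+|y|_1),\qquad y\in[0,\infty)^k,\ \lambda>0.\tag{2.5}$$
Moreover $d\le\tau\le\Delta\le1$, and $\tau=\Delta$ if $k=2$.

*Proof.* Let $\Pi$ have weights $\pi=(\pi_i)$. With respect to $(\sum P_j)\otimes\Pi$ the two distributions in $\mathcal M_\Pi$ have the densities $p_i$ and $\pi\cdot p$. Since $a\wedge b=a-(a-b)_+$,
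$$B_s(\mathcal M_\Pi)-B_s(\mathcal N_\Pi)=\sum_i\pi_iH(se_i-(1-s)\pi).$$
Insert $\pi=y/|y|_1$ and $s=\lambda/(\lambda+|y|_1)$ and apply (2.1). This proves the first statement, which implies $d\le\tau$. For $|v|_1=1$ the value $H(v)$ is a difference of Bayes risks in a testing problem with prior $(|v_i|)$, so $\tau\le\Delta$. Equality for $k=2$ is (2.1). □

Let $\omega_k(\varepsilon)$ be the supremum of $\Delta(\mathcal M,\mathcal N)$ over all pairs with $k$ parameter values and $d(\mathcal M,\mathcal N)\le\varepsilon$. Let $\omega_k^*(\varepsilon)$ be the same supremum restricted to pairs with $Q_i=P_i\circ T^{-1}$ for a statistic $T$. We write $f\asymp g$ if $cg\le f\le Cg$.

**Theorem 2.3.** For $0<\varepsilon\le1/2$ the following statements hold.

A) $\omega_2^*(\varepsilon)\asymp\varepsilon$ and $\omega_2(\varepsilon)\asymp\varepsilon\ln(1/\varepsilon)$.

B) $\omega_3^*(\varepsilon)\asymp\omega_3(\varepsilon)\asymp\varepsilon^{2/3}$.

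C) If $k\ge4$, then $\omega_k^*(\varepsilon)\asymp\min(1,\sqrt{k\varepsilon})$ and
$$\frac c{\ln(1/\varepsilon)}\le\omega_k(\varepsilon)\le\frac{C_k}{\ln(1/\varepsilon)}.$$

By monotonicity it suffices to prove the lower bounds for small $\varepsilon$. The examples are constructed as follows. A random vector $Z\in S$ with mean $\mathbf 1/k$ defines a model with densities $kZ_i$ and standard measure $k\mathcal L(Z)$. A statistic $T$ induces the model defined by $E(Z|T)$. For the models defined by $Z$ and $Z'$ we have
$$H(v)=k\,[E(v\cdot Z)_+-E(v\cdot Z')_+].$$

## 3. BINARY MODELS

We first recover the single terms in (2.5) from their sums. The case $k=3$ is included for later use.

**Lemma 3.1.** If $k\le3$, then $\tau\le Cd\ln(e/d)$, where the right side is zero for $d=0$.

*Proof.* If $k=2$, regard $H$ as a function of three variables that does not depend on the third. This preserves (2.4) and (2.5).

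For $a\ge b\ge0$, $a>0$, and $|\sigma|\le a$, let $h(\sigma,a,b)$ be the maximum of $|H|$ over the permutations of $(\sigma+a+b,-a,-b)$. We claim that
$$h(\sigma,a,b)\le20(n+1)d\,(a+2b)+2^{-n}(|\sigma|+2b),\qquad n=0,1,\dots\tag{3.1}$$
Taking $y=(1,1,0)$ and $\lambda=2$ in (2.5) gives $|H(1,-1,0)|\le4d$, and the same holds for all permutations. With (2.4) this proves the case $n=0$. The choice $y=(4a,a,b)$, $\lambda=\sigma+5a+b$ gives
$$h(\sigma,a,b)\le20da+\tfrac14h(\sigma,4a,b)+\tfrac b{4a}h(\sigma,4a,a).$$
The induction step now follows from
$$\tfrac14(4a+2b)+\tfrac b{4a}\,6a=a+2b,\qquad\tfrac14(|\sigma|+2b)+\tfrac b{4a}(|\sigma|+2a)\le\tfrac12(|\sigma|+2b).$$

Let $|v|_1\le1$ and $H(v)\ne0$. After a permutation and a change of sign, $v_1>0\ge v_2,v_3$. Use (2.5) with $y=(1,-v_2,-v_3)$ and $\lambda=1+v_1$. With $\sigma=\sum v_i$ we obtain
$$|H(v)|\le8d+|v_2|\,h(\sigma,1,|v_3|)+|v_3|\,h(\sigma,1,|v_2|)\le8d+60(n+1)d+3\cdot2^{-n}.$$
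Take $n=\lceil\log_2(1/d)\rceil$, or let $n\to\infty$ if $d=0$. □

The logarithm cannot be removed.

**Example 3.2.** For $0<\eta<1/8$ let $g$ be the odd function with
$$g(z)=\eta\Big(\min\Big\{\ln\frac1z,\ \ln\frac z{8\eta}\Big\}\Big)_+,\qquad z>0.$$
Its second derivative $g''$ is a signed measure on $[-1,1]$ that annihilates affine functions and has total variation $4\eta/(8\eta)+4\eta/\sqrt{8\eta}\le1$. Its positive and negative parts therefore have the same mass, at most $1/2$, and the same first moment. Adding one suitable measure on $\{-1,1\}$ to both parts gives centered distributions $\alpha,\alpha'$ with $\alpha-\alpha'=g''$.

Define two binary models by $\frac12(1+x,1-x)$, where $x$ has distribution $\alpha$ or $\alpha'$. Then
$$H(v)=-(v_1-v_2)\,g\Big(\frac{v_1+v_2}{|v_1-v_2|}\Big),\qquad v_1\ne v_2,$$
so that $\Delta=\tau=\max g=\frac\eta2\ln\frac1{8\eta}$.

We show that $d\le4\eta$. By homogeneity take $\lambda=1$ in (2.5), and put $\sigma=1-y_1-y_2$. The sum vanishes if $\sigma y_1y_2=0$. Otherwise put $b_i=\max(\sigma+2y_i,|\sigma|)$ and $l_i=g(|\sigma|/b_i)/\eta$. As $g$ vanishes outside $(-1,1)$, the sum has absolute value
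$$\eta\,\big|2y_1y_2(l_1-l_2)+\sigma(y_2l_1-y_1l_2)\big|.$$
The function $g(z)/\eta$ is 1-Lipschitz in $\ln z$, and $b_i\ge y_i$. Hence
$$|l_1-l_2|\le\frac{2\max(y_1,y_2)}{\min(y_1,y_2)},\qquad0\le|\sigma|\,l_i\le b_i-|\sigma|\le2y_i.$$
The sum is therefore at most $4\eta|y|_1^2$ in absolute value, as required.

*Proof of Theorem 2.3 A).* The statement on $\omega_2$ follows from Lemma 3.1 and Example 3.2.

If $\mathcal N$ is induced by a statistic, then $H\ge0$ by Jensen's inequality. For $v_1>0>v_2$ and $|v|_1=1/2$, take $\lambda=1$ and $y=e_1-v$ in (2.5) and drop the second term. This gives $H(v)\le15d/2$, so $\Delta=\tau\le15d$. Conversely, let $\mathcal M$ reveal the parameter with probability $2\varepsilon$ and show a fixed symbol otherwise, and let $T$ be constant. Then $d\le\tau=\Delta=\varepsilon$. □

## 4. MODELS WITH THREE PARAMETER VALUES

Now $S$ is a triangle with center $p_0$ in the Euclidean plane $\mathbb E=\{p\in\mathbb R^3:\sum p_i=1\}$. Its *median lines* are the lines $a\cdot p=0$, where $a\in\mathcal A=\{e_1-e_2,\,e_1-e_3,\,e_2-e_3\}$. We begin with the lower bound.

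**Example 4.1.** Let $u$ be uniform on the unit circle of the plane $\sum u_i=0$, and let $t=\pm r$ be an independent symmetric variable, where $0<r\le1/6$. Put
$$Z=p_0+(\tfrac16+t)u,\qquad Z'=E(Z|u)=p_0+\tfrac16u.$$
On $S$ the function $\max(|p-p_0|_2,\frac16)$ has the form $h_A$ with $A\subseteq[-1,1]^3$, and its $\mu$-integral is $3r/2$. By (2.3), $\Delta\ge r/4$.

For $|v|_1\le1$ we have $v\cdot Z=a+b(\frac16+t)\cos\vartheta$ with $0\le b\le1$ and a uniform angle $\vartheta$. Given $\vartheta$, the difference of the expectations of $(v\cdot Z)_+$ and $(v\cdot Z')_+$ is at most $r$. It vanishes unless $|a+\frac b6\cos\vartheta|<br$, an event of probability at most $C\sqrt r$. Hence $d\le\tau\le Cr^{3/2}$.

For the upper bound we decompose $h_A$ into smooth functions supported on ellipses. Estimating each of them by means of $\tau$ alone would leave the logarithm of Lemma 3.1 in the result. To avoid it we need two further consequences of (2.5).

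**Lemma 4.2.** a) Let $a\in\mathcal A$, $u\in\mathbb R^3$ with $u\cdot a=0$, $t\in\mathbb R$, and $n\ge0$. Then
$$\big|H(ta+u)-(-2)^{-n}H((-2)^nta+u)\big|\le C(nd\,|t|+\tau|u|_1).$$

b) For $R>0$ there are Borel functions $F_a$, $a\in\mathcal A$, on the ball $|v|_1\le R$ such that
$$|F_a|\le C\tau R,\qquad|F_a(v+ta)-F_a(v)|\le C\tau|t|,\qquad\Big|H-\sum_aF_a\Big|\le CdR\quad\text{a.e.}$$

*Proof.* a) By telescoping it suffices to show that
$$|2H(ta+u)+H(-2ta+u)|\le C(d\,|t|+\tau|u|_1).$$
If $|u|_1\ge|t|$, this follows from $|H(v)|\le\tau|v|_1$. Otherwise we may assume $t=1$, $|u|_1<1$, $a=e_1-e_2$, and $u_1=u_2$. Apply (2.5) with $\lambda=3$ and
$$y=(2-u_1,\,1-u_1,\,-u_3)\ \text{ if }u_3\le0,\qquad y=(1+u_1,\,2+u_1,\,u_3)\ \text{ if }u_3>0.$$
The first two arguments of $H$ are $a+u,\ -2a+u$ in the first case, and $2a-u,\ -a-u$ in the second. In both cases the sum in (2.5) differs from $2H(a+u)+H(-2a+u)$ by at most $C\tau|u|_1$.

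b) For $\{i,j,l\}=\{1,2,3\}$ put
$$f_{ij}(v)=-(-v_j)_+\,1_{\{v_l<0\}}\,\frac1R\int_{2R}^{3R}\frac{H(v-\lambda(e_i-e_j))}{\lambda-v_i}\,\mathrm d\lambda.$$
The integrand is bounded by $7\tau$. Replacing $v$ by $v+t(e_i-e_j)$ leaves $v_l$ unchanged, changes $(-v_j)_+$ by at most $|t|$, and has the effect of shifting the interval of integration by $-t$. Thus $f_{ij}$ satisfies the first two bounds for the direction $e_i-e_j$.

Suppose that $v$ has no zero coordinate. Then $f_{ij}(v)+f_{il}(v)=0$ unless $v_j,v_l<0$. In that case (2.5) with $y=\lambda e_i-v$ shows that $f_{ij}(v)+f_{il}(v)$ differs from $H(v)$ by at most $CdR$. Consequently
$$\sum_{i\ne j}\big(f_{ij}(v)+f_{ij}(-v)\big)$$
is within $CdR$ of $H(v)$ if $v$ has mixed signs, and within $CdR$ of $3H(v)=0=H(v)$ otherwise. Let $F_a$ collect the terms with $e_i-e_j=\pm a$. □

An *atom* with center $x\in S$ and matrix $W$ is a function $b(p)=\chi(W(p-x))$ on $\mathbb E$. Here $W\ge I$ is a symmetric operator on the plane parallel to $\mathbb E$, and $\chi$ is a smooth function, supported in the closed unit disc, whose derivatives of orders $0,\dots,5$ are bounded by one.

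**Lemma 4.3.** Let $b$ be an atom and $s>0$.

a) $|\int b\,\mathrm d\mu|\le C\tau\|W\|$.

b) If $x$ has distance at least $s$ from all median lines, then
$$\Big|\int b\,\mathrm d\mu\Big|\le C\|W\|\big(d+\tau\|W^{-1}\|/s\big).$$

c) Let $x$ have distance at most $s$ from a median line with unit direction $w$. Let $J$ be the affine map of $\mathbb E$ that preserves the orthogonal projection onto this line and multiplies the signed distance from it by $-2$. Then for $n\ge0$
$$\Big|\int b\,\mathrm d\mu-(-2)^{-n}\int b\circ J^n\,\mathrm d\mu\Big|\le C\big(nd\,\|W\|+\tau s\|W\|+\tau|Ww|_2\big).$$

*Proof.* Fix a smooth nonzero $\kappa\ge0$ supported in $(\frac12,1)$, and put
$$g(\xi,\beta)=\kappa(|\xi|_2)\int_{\mathbb R}|\rho|\,\hat\chi(\rho\xi)\,e^{i\rho\beta}\,\mathrm d\rho,\qquad\xi\in\mathbb R^2,\ \beta\in\mathbb R.$$
Taking $\rho\xi$ as a new variable and using Fourier inversion, we get $\chi(z)=\int g(\xi,\xi\cdot z)\,\mathrm d\xi$ after a normalization of $\kappa$. The function $\hat\chi$ and each of its derivatives are $O((1+|\cdot|_2)^{-5})$. Two, respectively three, integrations by parts in $\rho$ therefore give
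$$|g_\beta|+|\nabla_\xi g_\beta|_2\le C(1+|\beta|)^{-2},\qquad|g_{\beta\beta}|\le C(1+|\beta|)^{-3},\tag{4.1}$$
where subscripts denote derivatives. Define a linear bijection $(\xi,\beta)\mapsto v(\xi,\beta)\in\mathbb R^3$ by
$$v(\xi,\beta)\cdot p=\xi\cdot W(p-x)-\beta,\qquad p\in\mathbb E.$$
Up to an affine function of $z$ we have $g(\xi,z)=\int(z-\beta)_+\,g_{\beta\beta}\,\mathrm d\beta$. Hence
$$\int b\,\mathrm d\mu=\iint g_{\beta\beta}(\xi,\beta)\,H(v(\xi,\beta))\,\mathrm d\xi\,\mathrm d\beta.\tag{4.2}$$

a) If $H(v)\ne0$, then $v\cdot p$ has a zero in $S$. For $|\xi|_2\le1$ this implies $|v(\xi,\beta)|_1\le5\|W\|$. Now use (4.1) and (4.2).

b) Put $R=10\|W\|$ and $\zeta(v)=\min(1,(2-2|v|_1/R)_+)$. By the preceding observation, $H$ can be replaced by $\zeta H$ in (4.2). By Lemma 4.2 b) it can then be replaced by $\sum_a\zeta F_a$, with error at most $CdR$. Each $\zeta F_a$, extended by zero, is bounded by $C\tau R$ and is $C\tau$-Lipschitz in the direction $a$.

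Put $\xi_a=W^{-1}a/(a\cdot x)$ and $D=\xi_a\cdot\nabla_\xi-\partial_\beta$. Since $|a\cdot x|\ge\sqrt2\,s$, we have $|\xi_a|_2\le\|W^{-1}\|/s$. Moreover $Dv=a/(a\cdot x)$, so $(\zeta F_a)\circ v$ is $C\tau/s$-Lipschitz along $D$. Write
$$g_{\beta\beta}=\xi_a\cdot\nabla_\xi g_\beta-Dg_\beta$$
and integrate the second term by parts. By (4.1) the contribution of $\zeta F_a$ is at most $C\tau R\|W^{-1}\|/s+C\tau/s$. This proves b), because $\|W\|\|W^{-1}\|\ge1$.

c) Let the line be $a\cdot p=0$, and write $v(\xi,\beta)=ta+u$ with $u\cdot a=0$. Then $|t|\le\|W\|$ for $|\xi|_2\le1$. The coordinates of $u$ are values of $v\cdot p$ at the two points where the line meets the boundary of $S$. Hence
$$|u|_1\le C(|Ww|_2+s\|W\|+|\beta|).$$
Since $v\cdot J^np=((-2)^nta+u)\cdot p$, formula (4.2) holds for $b\circ J^n$ with $H((-2)^nta+u)$ in place of $H(v)$. Apply Lemma 4.2 a), (4.1), and $|Ww|_2\ge1$. □

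We turn to the decomposition of $h_A$. Let $A\subseteq[0,1]^3$ be compact and convex with nonempty interior. For $z\in\mathbb R^3$ let $E_z$ and $\operatorname{Var}_z$ refer to a random vector $V$ with density proportional to $e^{z\cdot y}$ on $A$. Put
$$U_\nu(p)=\operatorname{Var}_{\nu p}(\nu p\cdot V).$$
The function $\nu\mapsto E_{\nu p}(p\cdot V)$ has derivative $\nu^{-2}U_\nu(p)$ and tends to $h_A(p)$ as $\nu\to\infty$. Thus
$$h_A(p)=E_p(p\cdot V)+\int_1^\infty\nu^{-2}U_\nu(p)\,\mathrm d\nu.\tag{4.3}$$

Two facts on log-concave distributions are needed. If a random vector $V$ in $\mathbb R^m$ has a log-concave density $f$, then $\operatorname{Var}\ln f(V)\le m$, see Fradelizi, Madiman, and Wang [8]. In particular $0\le U_\nu\le3$. For a centered real log-concave variable, the $L^m$ norm is at most a constant depending on $m$ times the $L^2$ norm, see Borell [3]. By Hölder's inequality, a joint cumulant of order $m\ge2$ of linear forms in $V$ is therefore bounded by a constant depending on $m$ times the product of their standard deviations.

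**Lemma 4.4.** For $\nu\ge1$ there are finitely many atoms $b_j$, with centers $x_j$ and matrices $W_j$, such that $U_\nu=C\sum b_j$ on $S$, $\sum|b_j|\le C$ on $\mathbb E$, and
$$\sum_j\|W_j\|\le C\nu^{3/2},\qquad\sum_j\|W_j\|\|W_j^{-1}\|\le C\nu.\tag{4.4}$$
Moreover, for every $s>0$ and every line with unit direction $w$,
$${\sum_j}'|W_jw|_2\le Cs^{1/2}\nu^{3/2},\tag{4.5}$$
where the sum is over those $j$ for which $\|W_j^{-1}\|\le s$ and $x_j$ has distance at most $s$ from the line.

*Proof.* Put $\Lambda(z)=\ln\int_Ae^{z\cdot y}\,\mathrm dy$ and $\Phi(p)=\Lambda(\nu p)+\frac12|p-p_0|_2^2$ on $\mathbb E$. Let $G(p)\ge I$ be the Hessian of $\Phi$, and put $\|u\|_p^2=u\cdot G(p)u$. The derivatives of $\Lambda$ are cumulants, and $U_\nu(p)=D^2\Lambda(\nu p)[\nu p,\nu p]$. The two facts above give
$$|D^3\Phi(p)[u_1,u_2,u_3]|\le C\prod_i\|u_i\|_p,\qquad|D^mU_\nu(p)[u_1,\dots,u_m]|\le C\prod_i\|u_i\|_p,\quad m\le5.\tag{4.6}$$
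Indeed, the second expression is a sum of cumulants of order at least two in the variables $\nu u_i\cdot V$ and at most two copies of $\nu p\cdot V$, whose variance is at most $3$.

Along a segment $p+tu'$, the first inequality bounds the derivative of $1/\|u'\|_{p+tu'}$ by $C$, and that of $\ln\|u\|_{p+tu'}$ by $C\|u'\|_{p+tu'}$. Hence there is an absolute $\rho\in(0,1)$ such that
$$\|q-p\|_p\le\rho\quad\Longrightarrow\quad\tfrac12\|u\|_p\le\|u\|_q\le2\|u\|_p\ \text{ for all }u.\tag{4.7}$$

Write $E_j(r)=\{q:\|q-x_j\|_{x_j}<r\}$, and choose a maximal family of points $x_j\in S$ for which the ellipses $E_j(\rho/16)$ are disjoint. By (4.7) the ellipses $E_j(\rho/2)$ cover $S$. By (4.7) and a comparison of areas, every point lies in at most $C$ of the ellipses $E_j(\rho)$.

Put $W_j=G(x_j)^{1/2}/\rho$ and $\theta_j(p)=\theta(W_j(p-x_j))$. Here $0\le\theta\le1$ is a fixed smooth function, supported in the open unit disc and equal to one on the disc of radius $\frac12$. The functions $\theta_j\prod_{i<j}(1-\theta_i)$ have sum one on $S$ and at most one elsewhere. By (4.6), (4.7), and the bounded overlap, their products with $U_\nu$ are atoms up to a common absolute factor.

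The ellipse $E_j(\rho/16)$ has area $c/\det W_j$, and $G\asymp W_j^2$ on it. All these ellipses lie in the disc $\mathbb D$ of radius $2$ about $p_0$, where $|\nabla\Phi|_2\le C\nu$. The injectivity of $\nabla\Phi$ and the divergence theorem give, respectively,
$$\sum_j\det W_j\le C\int_{\mathbb D}\det G\le C\nu^2,\qquad\sum_j\frac{\|W_j\|^2}{\det W_j}\le C\int_{\mathbb D}\operatorname{tr}G\le C\nu.$$
As $\|W\|^2/\det W=\|W\|\|W^{-1}\|$, the Cauchy–Schwarz inequality yields (4.4).

The ellipses that occur in (4.5) lie in a strip of width $4s$. The integral of $w\cdot Gw$ along any chord of $\mathbb D$ parallel to $w$ is at most $C\nu$. Hence $\sum'|W_jw|_2^2/\det W_j\le Cs\nu$, and Cauchy–Schwarz gives (4.5). □

*Proof of Theorem 2.3 B).* Example 4.1 gives $\omega_3\ge\omega_3^*\ge c\varepsilon^{2/3}$. It remains to show that $\Delta\le Cd^{2/3}$. By (2.3) and approximation it suffices to bound $\int h_A\,\mathrm d\mu$ for the sets $A$ considered above.

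Fix $\nu\ge1$ and put $s=\nu^{-1/3}$. Apply Lemma 4.3 a) to the atoms with $\|W_j^{-1}\|>s$. Apply Lemma 4.3 b) to the other atoms whose centers have distance at least $s$ from all median lines. By (4.4) these two groups contribute at most $C(d\nu^{3/2}+\tau\nu/s)$.

Assign each remaining atom to a median line within distance $s$ of its center, and apply Lemma 4.3 c). For each of the three maps $J$ we have $\sum_j|b_j\circ J^n|\le C$. By (4.4) and (4.5) these atoms contribute at most $C(2^{-n}+nd\,\nu^{3/2}+\tau s^{1/2}\nu^{3/2})$. Altogether
$$\Big|\int U_\nu\,\mathrm d\mu\Big|\le C\big((n+1)\,d\,\nu^{3/2}+2^{-n}+\tau\nu^{4/3}\big),\qquad n\ge0.\tag{4.8}$$

The first term of (4.3) has uniformly bounded derivatives on the unit disc about $p_0$. On $S$ it is therefore a bounded multiple of an atom with $W=I$, and it contributes at most $C\tau$. If $d=0$, then $\tau=0$ by Lemma 3.1, and (4.3) and (4.8) give $\Delta=0$.

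Otherwise put $\nu_0=d^{-2/3}$. For $\nu\le\nu_0$ use (4.8) with $n=\lceil\frac32\log_2(\nu_0/\nu)\rceil$, so that $2^{-n}\le d\,\nu^{3/2}$. For $\nu>\nu_0$ use $U_\nu\le3$. We obtain
$$\Big|\int h_A\,\mathrm d\mu\Big|\le C\Big(d\int_1^{\nu_0}\frac{1+\ln(\nu_0/\nu)}{\sqrt\nu}\,\mathrm d\nu+\tau\nu_0^{1/3}+\frac1{\nu_0}\Big)\le C\big(d^{2/3}+\tau d^{-2/9}\big).$$
By Lemma 3.1, $\tau d^{-2/9}\le Cd^{7/9}\ln(e/d)\le Cd^{2/3}$. □

**Remark 4.5.** Formula (4.2) is a form of Radon inversion. Representations by the functions $(v\cdot p)_+$ are familiar from zonoids and neural networks, see Bach [1]. The first inequality in (4.6) is the self-concordance of the logarithmic Laplace transform, used by Bubeck and Eldan [4]. The partition of unity is the usual one for a slowly varying metric, see Hörmander [9, Section 1.4].

## 5. MODELS WITH FOUR OR MORE PARAMETER VALUES

The two upper bounds of this section hold for all $k\ge2$.

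**Theorem 5.1.** If $\mathcal N$ is induced from $\mathcal M$ by a statistic $T$, then $\Delta\le\sqrt{12kd}$.

*Proof.* Given a prior $\pi^0$, let $\Pi$ have the weights $\pi_i=\frac12(\pi_i^0+\frac1k)$. Put $\bar P=\sum\pi_iP_i$, and take expectations under $\bar P\otimes\Pi$. The likelihood ratios of $\mathcal M_\Pi$ and $\mathcal N_\Pi$ are $L(x,i)=(\mathrm dP_i/\mathrm d\bar P)(x)\le2k$ and $L'=E(L|T,\Theta)$.

Let $\phi''(t)=1/(1+t)$ on $(0,2k]$ and $\phi''(t)=0$ for $t>2k$. Then $\gamma_\phi$ has mass $2k$. Since $E[\phi'(L')(L-L')]=0$, Taylor's formula and the Cauchy–Schwarz inequality give
$$2kd\ge E\phi(L)-E\phi(L')\ge\frac12E\frac{(L-L')^2}{1+L+L'}\ge\frac16\big(E|L-L'|\big)^2.$$
Let $K$ be the conditional distribution of $X$ given $T$ under $\bar P$. Then $KQ_i$ has $\bar P$-density $L'(\cdot,i)$, and
$$\sum_i\pi_i^0\,\tfrac12\|P_i-KQ_i\|\le E|L-L'|\le\sqrt{12kd}.$$
This bounds the increase of every Bayes risk with prior $\pi^0$ and loss in $[0,1]$. The randomization criterion completes the proof. □

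The next bound uses only Shannon's mutual information $I$.

**Theorem 5.2.** Let $0<\eta\le1/2$. If $|I(X,\Theta)-I(Y,\Theta)|\le\eta$ for all priors with $\min\pi_i\ge1/(3k)$, then $\Delta\le C_k/\ln(1/\eta)$.

**Corollary 5.3.** If $d\le\varepsilon\le1/2$ and $\varepsilon>0$, then $\Delta\le C_k/\ln(1/\varepsilon)$.

*Proof.* We use two classical results, see Timan [16]. By Bernstein's inequality, a polynomial of degree $m$ that is bounded by one on $[-1,1]$ has coefficients bounded by $3^m$. By Jackson's theorem, a 1-Lipschitz function on $[-1,1]^{k-1}$ is within $C_k/n$ of a polynomial of total degree at most $n$.

The difference of the two informations is
$$\Gamma(\pi)=\int\Big(\sum_i\pi_ip_i\ln p_i-(\pi\cdot p)\ln(\pi\cdot p)\Big)\mu(\mathrm dp).$$
This expression is positively homogeneous in $\pi$, because $\mu$ annihilates linear functions. For $z\in[-1,1]^k$ and $|t|\le1/2$ we thus have $|\Gamma(\mathbf 1-tz)|\le2k\eta$. Moreover
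$$\Gamma(\mathbf 1-tz)=a_0+a_1t-\sum_{m\ge2}\frac{M_m(z)\,t^m}{m(m-1)},\qquad M_m(z)=\int(z\cdot p)^m\,\mu(\mathrm dp),$$
and $|M_m(z)|\le2k$. Let $n\ge2$, $\eta\le4^{-n}$, and $r=\eta^{1/(2n)}$. The Taylor polynomial of degree $2n$ is bounded by $4k\eta$ on $[-r,r]$. Bernstein's inequality, applied to its $n$th coefficient, gives
$$|M_n(z)|\le4kn^29^n\sqrt\eta.$$
With independent symmetric signs $\sigma_l$ and $z=\frac1n\sum_l\sigma_le_{i_l}$, we have
$$p_{i_1}\cdots p_{i_n}=\frac{n^n}{n!}\,E[\sigma_1\cdots\sigma_n(z\cdot p)^n].$$
Hence the $\mu$-integral of every monomial of degree $n$ is at most $C_k^n\sqrt\eta$ in absolute value. Multiplication by powers of $\sum p_i=1$ extends this bound to lower degrees.

For $A\subseteq[0,1]^k$ approximate $h_A(p_1,\dots,p_{k-1},1-\sum_{i<k}p_i)$ by Jackson's theorem. Bernstein's inequality in each variable bounds the sum of the absolute coefficients of the approximating polynomial by $C_k^n$. By (2.3),
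$$\Delta\le C_k/n+C_k^n\sqrt\eta.$$
Choose $n=\lfloor c_k\ln(1/\eta)\rfloor$ with $c_k$ small. If this is less than two, use $\Delta\le1$. The theorem follows.

For the corollary, note that $\gamma_\phi(\mathrm ds)=s^{-2}(1-s)^{-1}\mathrm ds$ for $\phi(t)=t\ln t$, see [12, Example 2.5]. The likelihood ratios are at most $3k$, so $B_s(\mathcal M_\Pi)=B_s(\mathcal N_\Pi)=0$ for $s\le1/(1+3k)$. For the other $s$ their difference is at most $\min(\varepsilon,1-s)$. By (2.2) the Shannon informations differ by at most $(1+3k)^2\varepsilon\ln(e/\varepsilon)$. Apply the theorem if this is at most $\min(\frac12,\sqrt\varepsilon)$, and $\Delta\le1$ otherwise. □

One construction shows that Theorem 5.1 and Corollary 5.3 both have the correct order for $k\ge4$.

**Lemma 5.4.** Let $k\ge4$, $n\ge2$, and $0<r\le1/16$. Let $\alpha,\alpha'$ be symmetric distributions on $[-r,r]$ whose moments of order less than $n$ agree. Then there are models with $k$ parameter values such that
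$$d\le\frac{32}k(64er)^n,\qquad\Delta\ge\frac14\Big|\int|t|\,(\alpha-\alpha')(\mathrm dt)\Big|.$$
If $\alpha'=\delta_0$, the second model is induced from the first by a statistic.

*Proof.* Let $u,u'$ be independent, each a sum of $n$ independent variables uniform on $[-\frac1{16n},\frac1{16n}]$. Put $\xi=(1,1,-1,-1)$ and
$$x(t,u,u')=\tfrac14\mathbf 1+t\xi+u(e_1-e_2)+u'(e_3-e_4)\in[\tfrac18,\tfrac38]^4,\qquad|t|\le r.$$
For $v\in\mathbb R^4$ set $F(t)=E(v\cdot x(t,u,u'))_+$ and $H_0(v)=\int F\,\mathrm d(\alpha-\alpha')$. We claim that
$$|H_0(v)|\le2(64er)^n\sum_{b\ne a}|v_b|\qquad\text{if }v_b\le0\text{ for all }b\ne a.\tag{5.1}$$

By symmetry let $a=1$, and denote the sum on the right by $q$. Unless $q/3<v_1<3q$, the function $v\cdot x$ has constant sign. In that case $F$ is affine and $H_0(v)=0$.

If $q/3<v_1<3q$, then $(v\cdot x)_+\le q$. A shift of $t$ by $h$ has the same effect on $v\cdot x$ as a shift of $u$ by $\beta h$, where
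$$\beta=\frac{v\cdot\xi}{v_1-v_2},\qquad|\beta|\le4.$$
The $n$th distributional derivative of the density of $u$ is a signed measure on $[-\frac1{16},\frac1{16}]$ of total variation $(16n)^n$. Therefore $|F^{(n)}|\le(64n)^nq$ on $[-r,r]$. Taylor's formula and $n^n/n!\le e^n$ give (5.1).

Let $j$ be a uniformly distributed injection of $\{1,\dots,4\}$ into $\{1,\dots,k\}$. Let $t$ have distribution $\alpha$, with $j,t,u,u'$ independent. Define $Z_{j(a)}=x_a(t,u,u')$, and let the other coordinates of $Z$ vanish. Define $Z'$ in the same way with $\alpha'$. Both vectors have mean $\mathbf 1/k$, and $Z'=E(Z|j,u,u')$ if $\alpha'=\delta_0$. We have
$$H(v)=k\,EH_0(v\circ j).$$

For $v=\lambda e_i-y$ with $y\ge0$, the integrand vanishes unless $i$ belongs to the range of $j$. This has probability $4/k$. Given this event, the other three coordinates of $y\circ j$ have expected sum at most $3|y|_1/(k-1)\le4|y|_1/k$. By (5.1),
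$$|H(\lambda e_i-y)|\le32(64er)^n|y|_1/k,$$
and Lemma 2.2 gives the bound on $d$.

For $\sigma\in\{-1,1\}^4$ different from $\pm\xi$, either $\sigma\cdot x$ has constant sign or $\sigma\cdot\xi=0$. In both cases $H_0(\sigma)=0$. Furthermore $H_0(\pm\xi)=2\int|t|\,\mathrm d(\alpha-\alpha')$. The average of $H$ over $\{-1,1\}^k$ is therefore $\frac k4\int|t|\,\mathrm d(\alpha-\alpha')$. Since $|H|\le k\tau\le k\Delta$ on this set, the bound on $\Delta$ follows. □

*Proof of Theorem 2.3 C).* The upper bounds follow from Theorem 5.1, $\Delta\le1$, and Corollary 5.3.

For the lower bound on $\omega_k^*$, apply Lemma 5.4 with $n=2$, $\alpha=\frac12(\delta_r+\delta_{-r})$, $\alpha'=\delta_0$, and $r=\min(\frac1{16},c\sqrt{k\varepsilon})$. For small $c$ we get $d\le\varepsilon$ and $\Delta\ge r/4$.

For the lower bound on $\omega_k$ we use the following result of Lepski, Nemirovski, and Spokoiny [11], see also Cai and Low [5, Lemma 1]. For every even $n\ge2$ and every $r>0$ there are symmetric distributions $\alpha,\alpha'$ on $[-r,r]$, with equal moments up to order $n$, such that
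$$\int|t|\,(\alpha-\alpha')(\mathrm dt)\ge cr/n.\tag{5.2}$$
Take $r=1/(64e^2)$, and let $n$ be the smallest even integer with $n\ge\ln(8/\varepsilon)$. Lemma 5.4 gives $d\le8e^{-n}\le\varepsilon$ and $\Delta\ge c/\ln(1/\varepsilon)$. □

**Remark 5.5.** The order in Theorem 5.2 is optimal for every $k\ge2$. Take $Z=\frac1k(\mathbf 1+t(e_1-e_2))$, where $t$ has one of the two distributions in (5.2) with $r=1/2$. For $m\ge2$, the coefficient of $t^m$ in the integrand of $\Gamma$ is at most $2/(km(m-1))$ in absolute value. The Shannon informations therefore differ by at most $4\cdot2^{-n}$ for all priors, while $\Delta\ge\frac12H(e_1-e_2)\ge c/n$.

Thus, for arbitrary pairs of models with two or three parameter values, the family of all normalized mutual ϕ-informations controls the deficiency far better than Shannon's information does. For fixed $k\ge4$ the whole family gives the same worst-case order as Shannon's information alone.

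**Remark 5.6.** The proof of Theorem 5.1 uses the expression of the information loss as an expected Bregman divergence, as in [13]. Recovery of moments followed by approximation is a standard route to logarithmic stability and is also used in [6]. The hiding of a perturbation by transversal noise, which underlies (5.1), has counterparts for Wasserstein distances in [6] and [14].

## REFERENCES

[1] F. Bach: Breaking the curse of dimensionality with convex neural networks. J. Mach. Learn. Res. *18* (2017), No. 19, 1–53.

[2] S. G. Bobkov and F. Götze: Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.

[3] C. Borell: Convex measures on locally convex spaces. Ark. Mat. *12* (1974), 239–252.

[4] S. Bubeck and R. Eldan: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. *44* (2019), 264–276.

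[5] T. T. Cai and M. G. Low: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. *39* (2011), 1012–1041.

[6] A. Cholaquidis: Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

[7] I. Csiszár: Information-type measures of difference of probability distributions and indirect observations. Studia Sci. Math. Hungar. *2* (1967), 299–318.

[8] M. Fradelizi, M. Madiman, and L. Wang: Optimal concentration of information content for log-concave densities. In: High Dimensional Probability VII, Birkhäuser, Cham 2016, pp. 45–60.

[9] L. Hörmander: The Analysis of Linear Partial Differential Operators I. Springer, Berlin 1983.

[10] L. LeCam: Sufficiency and approximate sufficiency. Ann. Math. Statist. *35* (1964), 1419–1455.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields *113* (1999), 221–253.

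[12] F. Liese: ϕ-divergences, sufficiency, Bayes sufficiency, and deficiency. Kybernetika *48* (2012), 690–713.

[13] L. Lin and S. Mei: A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538.

[14] J. Niles-Weed and J. Shkrob: Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

[15] K. Oko, L. Lin, Y. Cai, and S. Mei: A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641.

[16] A. F. Timan: Theory of Approximation of Functions of a Real Variable. Pergamon Press, Oxford 1963.

[17] E. Torgersen: Comparison of Statistical Experiments. Cambridge Univ. Press, Cambridge 1991.
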